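\documentclass[a4paper,11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\OPT}{\mathtt{OPT}}

\begin{document}

\title{A Short Analysis of $k$-Center Compression for (Robust) Wasserstein Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Ding, Liu, and Ye showed that two weighted point sets of low doubling dimension can be replaced by their $k$-center compressions with little loss for Wasserstein alignment. We give a short, self-contained proof. Once the flow is fixed, the unsquared transportation cost is a seminorm, and compression changes it by at most twice the clustering radius. This observation covers unequal total weights and the fractional distance at once, and gives a sharper bound from which theirs follows by the Cauchy--Schwarz inequality. We also make one correction. If the doubling dimension is defined by balls, their asymptotic bound always holds, but their explicit constant can fail when $1/\epsilon$ is not a power of two.
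\end{abstract}

\section{Introduction}

The Wasserstein alignment problem asks for a rigid transformation $\T$ that brings a weighted point set $B$ as close as possible to another set $A$. It was first studied in computer vision~\cite{CG}, and high dimensional instances arise, for example, in matching the word embeddings of two languages~\cite{ZLLS}. The usual algorithms solve a transportation problem in every iteration, so it pays to shrink the input first.

Ding, Liu, and Ye~\cite{DLY}, extending~\cite{DY}, replace $A$ and $B$ by sets $S_A$ and $S_B$ of $k=(2/\epsilon)^\rho$ cluster centers, where $\rho$ bounds the doubling dimension. Let $\Delta$ be the larger of the two diameters and let $\OPT$ be the optimal cost of $(A,B)$. Their main theorem~\cite[Theorem~1]{DLY} states that every $c$-approximate alignment $\tilde\T$ of $(S_A,S_B)$ satisfies
\begin{align}
\W_2^2\big(A,\tilde\T(B)\big)&\le c(1+2\epsilon)^2\cdot\OPT+2\epsilon(c+1+2c\epsilon)(1+2\epsilon)\Delta^2\label{for-explicit}\\
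&= c\big(1+O(\epsilon)\big)\cdot\OPT+2\epsilon\big(1+O(\epsilon)\big)(c+1)\Delta^2.\label{for-asym}
\end{align}
Their proof bounds the clustering radius by $\epsilon\Delta$ through a packing lemma for aspect ratios. It then expands every squared distance and carries the error terms through two flow comparisons. The calculation is repeated for the fractional distance~\cite[Theorem~2]{DLY}. This raises a question:

\vspace{0.05in}
{\em Do these guarantees all come from one simple estimate?}
\vspace{0.05in}

They do. If the clusters have radius $r$, then compression changes the \textbf{unsquared} distance by at most $2r$ under every transformation. The proof needs no packing lemma, no expansion of squared distances, and no separate fractional case.

\textbf{Note:} The doubling dimension has two standard definitions, by sets and by balls (Definition~\ref{def-dd}). The paper~\cite{DLY} cites sources for both and states the one with balls. With the same $k$, we prove the bound (\ref{for-asym}) under both definitions. We prove (\ref{for-explicit}) whenever $r\le\epsilon\Delta$, which always holds with sets, and holds with balls if $1/\epsilon$ is a power of two. A restriction is unavoidable: with balls, (\ref{for-explicit}) is false for some arbitrarily small $\epsilon$. The counterexample is in the appendix and plays no role in the proof.

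Sections~\ref{sec-pre} and~\ref{sec-prior} give the definitions and the earlier work. Section~\ref{sec-aa} contains the whole proof, followed by two extensions.

\subsection{Preliminaries}
\label{sec-pre}

Let $A=\{a_1,\dots,a_{n_1}\}$ and $B=\{b_1,\dots,b_{n_2}\}$ be subsets of $\mathbb{R}^d$ with nonnegative weights $\alpha_i$ and $\beta_j$. Their total weights $W_A,W_B>0$ may differ, and we set $W=\min\{W_A,W_B\}$.

\begin{definition}[\textbf{(Fractional) Wasserstein Distance}]
Let $\lambda\in[0,1]$. A flow of $(A,B)$ is a nonnegative array $F=\{f_{ij}\}$ with $\sum_j f_{ij}\le\alpha_i$, $\sum_i f_{ij}\le\beta_j$, and $\sum_{i,j}f_{ij}=\lambda W$. We set
\[
\W_2^2(A,B,\lambda)=\min_F\frac1W\sum_{i,j}f_{ij}\|a_i-b_j\|^2
\]
and denote its square root by $\W_2(A,B,\lambda)$. We omit $\lambda$ when it equals $1$.
\end{definition}

\begin{definition}[\textbf{Wasserstein Alignment}]
A rigid transformation is an isometry $\T$ of $\mathbb{R}^d$. Its cost for the instance $(A,B)$ is $\W_2^2(A,\T(B),\lambda)$, and $\OPT$ is the infimum of this cost. A $c$-approximation for an instance is a rigid transformation whose cost is at most $c$ times that of every rigid transformation.
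\end{definition}

\begin{definition}[\textbf{Doubling Dimension}]
\label{def-dd}
A point set $P$ has doubling dimension at most $\rho$
\begin{itemize}
\item \textbf{by sets}~\cite{KL}, if each subset of $P$ can be covered by at most $2^\rho$ sets of at most half its diameter;
\item \textbf{by balls}~\cite{GKL,Talwar}, if each ball of the metric space $P$ can be covered by at most $2^\rho$ balls of $P$ of half its radius.
\end{itemize}
\end{definition}

\subsection{Related Works}
\label{sec-prior}

\textbf{Compression for Wasserstein distance.} For equal total weights and full transportation, it is standard to bound the effect of compression by the triangle inequality of the Wasserstein metric. Beugnot {\em et al.}~\cite{BGGS} do so for $\W_2$, and Ding {\em et al.}~\cite[Lemma~2]{DCYW} for $\W_1$. These are the closest precedents of our estimate (\ref{for-key}), which in that special case is theirs. Aboagye {\em et al.}~\cite{Aboagye} use such quantization for alignment, and Adamo {\em et al.}~\cite{ACVV} show that $\W_2$ minimized over orthogonal maps is again a metric.

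The metric argument does not cover the theorem of~\cite{DLY}, because the triangle inequality fails for unequal weights. For example, with unit weights, both $\{0\}$ and $\{1\}$ are at distance $0$ from $\{0,1\}$. The textbook proof of that inequality glues two flows and then applies Minkowski's inequality~\cite[Chapter~6]{Villani}. We use only the second step, which is valid for any weights. The idea of indexing the compressed instance by the original points is taken from~\cite{DY,DLY}.

\textbf{$k$-center clustering.} The pigeonhole argument in Lemma~\ref{lem-radius} is due to Gonzalez~\cite{Gonzalez}. It has been combined with doubling covers before, {\em e.g.,} by Ceccarello {\em et al.}~\cite[Lemma~3]{CPP} and in~\cite{DCYW}.

\section{The Algorithm and Analysis}
\label{sec-aa}

Gonzalez's algorithm takes any point of a finite set $P$ as its first center. It then repeatedly adds a point farthest from the current centers, until it has $k$ centers or $P$ is exhausted. Each point joins the cluster of a nearest center, and the {\em radius} is the largest distance from a point to its center. From now on, $0<\epsilon\le1$ and $k=\lfloor(2/\epsilon)^\rho\rfloor$; any larger $k$ works as well.

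\begin{lemma}
\label{lem-radius}
Let $P$ have diameter at most $\Delta$ and doubling dimension at most $\rho$. Then the radius is at most $2\epsilon\Delta$. It is at most $\epsilon\Delta$ if the dimension is defined by sets, or if $1/\epsilon$ is a power of two.
\end{lemma}
\begin{proof}
We may assume $|P|>k$. Let $m=\lfloor\log_2(2/\epsilon)\rfloor$. Halving $m$ times covers $P$ by at most $k$ pieces, each of diameter at most $2^{-m}\Delta$ (by sets) or $2\cdot2^{-m}\Delta$ (by balls). Run the algorithm for one extra step. By the greedy rule, any two of the $k+1$ selected points are at least the radius apart, and two of them lie in the same piece. So the radius is at most the diameter of a piece. Finally, $2^{-m}<\epsilon$, and $2^{-m}=\epsilon/2$ if $1/\epsilon$ is a power of two.\qed
\end{proof}

\textbf{The compression.} Suppose $A$ and $B$ have diameter at most $\Delta$ and doubling dimension at most $\rho$. The method \textsc{KCenter} of~\cite{DLY} runs Gonzalez's algorithm on each set and moves the weight of every point to its center. Let $S_A$ and $S_B$ be the resulting weighted sets, and let $r$ be the larger of the two radii. Put
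\[
\eta=2\epsilon\ \text{ if } r\le\epsilon\Delta,\qquad \eta=8\epsilon\ \text{ otherwise}.
\]
By Lemma~\ref{lem-radius}, we have $2r\le\sqrt{\eta}\cdot\sqrt{2\epsilon}\,\Delta$ in both cases.

\begin{theorem}
\label{the-main}
Let $\lambda\in[0,1]$ and $c\ge1$. Every $c$-approximation $\tilde\T$ for $(S_A,S_B)$ satisfies
\begin{align}
\W_2\big(A,\tilde\T(B),\lambda\big)&\le\sqrt c\,\big(\sqrt{\OPT}+2r\big)+2r,\label{for-root}\\
\W_2^2\big(A,\tilde\T(B),\lambda\big)&\le c(1+\eta)^2\cdot\OPT+2\epsilon(c+1+c\eta)(1+\eta)\Delta^2.\label{for-square}
\end{align}
\end{theorem}
\begin{proof}
For a flow $F$ of $(A,B)$ and an array of vectors $x_{ij}$, let $\|x_{ij}\|_F=\big(\frac1W\sum_{i,j}f_{ij}\|x_{ij}\|^2\big)^{1/2}$. This is a seminorm, and it is at most $\max_{i,j}\|x_{ij}\|$.

Let $a_i'$ and $b_j'$ be the centers of $a_i$ and $b_j$. Summing a flow of $(A,B)$ over pairs of clusters gives a flow of $(S_A,S_B)$. Every flow of $(S_A,S_B)$ arises in this way: split each of its entries in proportion to $\alpha_i\beta_j$. Hence the unsquared costs of $\T$ for $(A,B)$ and $(S_A,S_B)$ are minima over the same flows,
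\[
D(\T)=\min_F\|a_i-\T(b_j)\|_F,\qquad D'(\T)=\min_F\|a_i'-\T(b_j')\|_F .
\]
The two arrays differ by at most $2r$ in each entry, so their seminorms differ by at most $2r$. Therefore
\begin{equation}
|D(\T)-D'(\T)|\le2r\quad\text{for every }\T.\label{for-key}
\end{equation}
This gives (\ref{for-root}), since for every $\T$,
\[
D(\tilde\T)\le D'(\tilde\T)+2r\le\sqrt c\,D'(\T)+2r\le\sqrt c\,\big(D(\T)+2r\big)+2r.
\]
By the Cauchy--Schwarz inequality, $(x+2r)^2\le(1+\eta)(x^2+2\epsilon\Delta^2)$ for $x\ge0$. Applying this twice to (\ref{for-root}) yields
\[
D(\tilde\T)^2\le(1+\eta)\Big(c(1+\eta)\big(\OPT+2\epsilon\Delta^2\big)+2\epsilon\Delta^2\Big),
\]
which is (\ref{for-square}).\qed
\end{proof}

For $\lambda=1$ and $\eta=2\epsilon$, the bound (\ref{for-square}) is exactly (\ref{for-explicit}), and either value of $\eta$ gives the bound (\ref{for-asym}). General $\lambda$ gives the robust version~\cite[Theorem~2]{DLY}.

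\begin{remark}
\textbf{(1)} The bound (\ref{for-root}) is sharper than (\ref{for-square}). For instance, if $\OPT=0$, it gives the cost $O(c\epsilon^2\Delta^2)$ in place of $O(c\epsilon\Delta^2)$.
\textbf{(2)} The appendix of~\cite{DLY} normalizes the fractional distance by $\lambda W$ instead of $W$. The proof is the same for that choice, as the coefficients of the seminorm still sum to at most $1$.
\end{remark}

\subsection{Extension I: Unknown Doubling Dimension}

Following~\cite{DLY}, let $\tilde\Delta$ be the distance between the first two centers of $P\in\{A,B\}$, and stop adding centers once the radius is at most $\epsilon\tilde\Delta$. Then $r\le\epsilon\Delta$, so (\ref{for-explicit}) holds for every $\epsilon$ under both definitions. Since $\tilde\Delta$ is at least half the diameter of $P$, Lemma~\ref{lem-radius} bounds the number of centers by $(4/\epsilon)^\rho$ with sets and by $(8/\epsilon)^\rho$ with balls.

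\subsection{Extension II: Cluster Means}

The variant \textsc{KCenter+} of~\cite{DLY} takes $a_i'$ and $b_j'$ to be the weighted means of the clusters. Suppose $W_A=W_B$ and $\lambda=1$. Then every flow satisfies $\|a_i-a_i'\|_F^2=\frac1W\sum_i\alpha_i\|a_i-a_i'\|^2\le r^2$, because the mean minimizes the weighted sum of squared distances. The same is true for $B$. So (\ref{for-key}) and Theorem~\ref{the-main} hold unchanged, even though a point may be farther than $r$ from its mean.

\section{Conclusion}

The guarantee for $k$-center compression rests on the pigeonhole principle and the triangle inequality of a seminorm. The algorithm is unchanged, so the running time analysis of~\cite{DLY} still applies. Our counterexample has $W_A\ne W_B$. We do not know whether (\ref{for-explicit}) holds with balls for every $\epsilon$ when $W_A=W_B$.

\appendix
\section{The Explicit Constant Can Fail with Balls}

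This appendix shows that one cannot always take $\eta=2\epsilon$ in Theorem~\ref{the-main}.

\begin{proposition}
\label{pro-false}
There are instances $(A,B)$ of doubling dimension at most $\rho$ by balls, with $\epsilon$ arbitrarily small and $k=(2/\epsilon)^\rho$ an integer, for which some run of \textsc{KCenter} and some $4$-approximation for $(S_A,S_B)$ violate (\ref{for-explicit}).
\end{proposition}

In the construction, a tree of weight zero uses up the centers. A few weighted points are then rounded in unfavorable directions.

\textbf{The tree.} Take the complete $N$-ary tree of height $m\ge2$. Set $h_0=0$, $h_j=4^{j+1-m}/5$ for $1\le j<m$, and $h_m=1/2$, and write $h(x)=h_j$ for a node $x$ of height $j$. Put the root at the origin. Let each edge from height $j$ to height $j-1$ be a step of length $\sqrt{h_j-h_{j-1}}$ along its own coordinate axis. If $v$ is the lowest common ancestor of $x$ and $y$, then
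\[
\|x-y\|^2=2h(v)-h(x)-h(y),\qquad \|x\|^2=\tfrac12-h(x).
\]
Sibling leaves are at distance $\sigma=\sqrt{2h_1}=\sqrt{8/5}\cdot2^{1-m}$. Let $L$ be the set of all nodes except the root. Their squared norms lie in $[0.3,0.5]$.

\begin{lemma}
\label{lem-tree}
Let $H$ be a set of at most $500$ points orthogonal to $L$, with diameter at most $1$ and squared norms in $[0.3,0.5]$. Then $P=L\cup H$ has diameter $1$ and doubling dimension at most $\log_2(mN+500)$ by balls. If $N$ is large and Gonzalez's algorithm selects $N^m$ centers starting from a leaf, then the centers are pairwise at least $\sigma$ apart and the radius is at most $\sigma$.
\end{lemma}
\begin{proof}
The diameter follows from the formulas above. For $x\in P$, consider the path from the root to $x$, or the root alone if $x\in H$. Let $Z$ consist of $H$ and all children of nodes on this path, so $|Z|\le mN+500$. Given $y\in P\setminus Z$, let $v$ be its lowest ancestor on the path, and let $z\in Z$ be the child of $v$ above $y$. If $v$ is the root, then $\|x-y\|^2=\|x\|^2+\|y\|^2\ge0.8-h(y)$. Otherwise $\|x-y\|^2\ge h(v)-h(y)$. In both cases,
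\[
\|x-y\|^2\ge4h(z)-h(y)\ge4\|z-y\|^2.
\]
So every ball around $x$ is covered by the balls of half its radius around $Z$.

Before each selection, some leaf is not yet a center. Assume inductively that no node of height $1$ is a center. Only its parent is closer than $\sigma$ to that leaf, so the next center is at least $\sigma$ from the earlier ones. It cannot be a node $z$ of height $1$: either a child of $z$ is already a center, at distance less than $\sigma$, or the children of $z$ are strictly farther than $z$ from every center.

If the final radius exceeded $\sigma$, no two centers would be sibling leaves. There would then be at most $3N^{m-1}+500<N^m$ centers, a contradiction.\qed
\end{proof}

\textbf{The parameters.} Let $k=N^m$, $\rho=\log_2(mN+500)$, $\epsilon=2k^{-1/\rho}$, and $\delta=1.25\epsilon$. As $N\to\infty$, we have $\epsilon\to2^{1-m}$. Since $1.25<\sqrt{8/5}$, choosing first $m$ and then $N$ large makes $\epsilon$ as small as we wish and ensures $\delta<\sigma<3\delta$.

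\textbf{The instance.} Let $e_0,\dots,e_{200}$ be orthonormal and orthogonal to $L$. Set $w=0.7$, $x_i=\sqrt{49/99}\,e_i$ for $1\le i\le200$, and
\[
q=\frac1{100}\sum_{i\le100}x_i,\qquad p=\sqrt3\,w\,e_0+\frac1{100}\sum_{i>100}x_i.
\]
For $i\le100$ we have $\|x_i-q\|=w$ and $\|x_i-p\|>2w$. For $i>100$ we have $\|x_i-p\|=2w$. Define unit vectors $u_i$, points $a_i$, and groups $G_i$ by
\begin{align*}
u_i&=(x_i-q)/w,& a_i&=x_i-\delta u_i,& G_i&=\{a_i,\,x_i\}&&(i\le100),\\
u_i&=(x_i-p)/(2w),& a_i&=x_i+\delta u_i,& G_i&=\{x_i,\,a_i,\,x_i+3\delta u_i\}&&(i>100).
\end{align*}
Let $b_0=-0.6e_0$ and $b_j=b_0+\delta(0.9u_j+0.4e_0)$ for $1\le j\le100$. Put
\[
A=L\cup G_1\cup\dots\cup G_{200},\qquad B=L\cup\{b_0,\dots,b_{100}\}.
\]
The points $a_1,\dots,a_{200}$ and $b_1,\dots,b_{100}$ have weight $1$, and all others have weight $0$. For small $\delta$, Lemma~\ref{lem-tree} applies to both sets, and $\Delta=1$.

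\begin{proof}[of Proposition~\ref{pro-false}]
Start both runs at a leaf. Each $G_i$ is farther than $\sigma$ from the rest of $A$, so it receives a center. We have $\langle u_i,x_i\rangle\ge w/2$, $\langle u_i,x_j\rangle\le0$ for $j\ne i$, and $u_i\perp L$. So for small $\delta$, the distance from $x_i+t\delta u_i$ to each point of $A\setminus G_i$ strictly increases with $t\in[-1,3]$. The first center in $G_i$ is therefore $x_i$ if $i\le100$, and $x_i+3\delta u_i$ otherwise. In the latter case, $3\delta>\sigma$ forces a second center in $G_i$, and the greedy rule picks $x_i$. As $\delta<\sigma$, the point $a_i$ is never selected, and its weight moves to $x_i$.

Likewise, $\|b_j\|<\|b_0\|$ and $\|b_j-b_0\|<\sigma$ for $j\ge1$. So $b_0$ is selected first among $b_0,\dots,b_{100}$ and receives all the weight of $B$.

A normalized flow of $(S_A,S_B)$ is thus a probability distribution $\pi$ on the points $x_i$ with all $\pi_i\le1/100$. Under any transformation, its cost is at least its variance $\frac{49}{99}(1-\sum_i\pi_i^2)\ge w^2$. The translation $\tilde\T$ taking $b_0$ to $p$ has cost $4w^2$, so it is a $4$-approximation.

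Now consider $(A,B)$. For $i>100$ and $1\le j\le100$, we have $\langle u_i,u_j\rangle=0$ and $\langle u_i,e_0\rangle=-\sqrt3/2$. Hence
\[
\|a_i-\tilde\T(b_j)\|\ge\langle u_i,\,a_i-\tilde\T(b_j)\rangle=2w+(1+0.2\sqrt3)\delta\ge2w+1.34\delta.
\]
The same lower bound holds for $i\le100$ and small $\delta$, since $\|x_i-p\|>2w$. So the left side of (\ref{for-explicit}) is at least $(2w+1.34\delta)^2\ge1.96+4.69\epsilon$.

The translation taking $b_0+0.4\delta e_0$ to $q$ puts each $b_j$ with $j\ge1$ at distance $w-1.9\delta$ from $a_j$. So $\OPT\le(w-1.9\delta)^2$, and the right side of (\ref{for-explicit}) with $c=4$ is at most
\[
4(1+2\epsilon)^2(0.7-2.375\epsilon)^2+10\epsilon+O(\epsilon^2)=1.96+4.54\epsilon+O(\epsilon^2).
\]
This is less than the left side when $\epsilon$ is small.\qed
\end{proof}

\end{document}
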